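# THE COST OF PERTURBING THE CONTROLLER WHEN MAXIMIZING THE DISTANCE TO INSTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(A,B,C)$ be a real continuous-time linear system with $N$ states, where $B$ and $C$ have rank less than $N$. One way to choose a controller of order $k$ is to maximize the distance to instability of the closed-loop matrix. This objective lets complex perturbations reach the states of the controller, which the standard $H_\infty$ formulation leaves untouched. To find what the difference costs, we give the controller states a weight $\kappa\ge0$ relative to those of the plant. The $H_\infty$ problem is $\kappa=0$, and the distance to instability is $\kappa=1$.

We show that, for every order $k$ and with no restriction on the gain, the optimal stability radius at weight $\kappa$ is at least $1/(1+\kappa)$ times the optimal radius at weight $0$. The constant is best possible for each $k\ge1$. In particular, perturbing the whole closed loop costs at most a factor of two.

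The optimal radius is constant from order $N-\max\{\operatorname{rank}B,\operatorname{rank}C\}$ onward, and at these orders its complexity changes exactly at $\kappa=1$. For each fixed rational $\kappa\le1$ and rational data, it can be computed to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. For each fixed $\kappa>1$, computing it is NP-hard even when $1/\epsilon$ is polynomially bounded.

## 1. Introduction.

The distance from a stable matrix to the unstable ones is a basic measure of robustness in linear control [HP86]. Burke, Lewis, and Overton [BLO05, section 4.5] maximized it over low-order controllers as an application of their gradient sampling algorithm, obtaining approximate local optimizers of orders $0$, $1$, and $2$ for a model of a Boeing 767. Further nonsmooth methods for stabilization appear in [BHLO06], and a global method for a small number of parameters in [Men18].

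The objective in [BLO05] is the distance to instability of the *whole* closed-loop matrix. Each state added to the controller therefore gives more freedom to the designer, but also gives new rows and columns to the perturbation. In the usual $H_\infty$ problem, by contrast, the perturbation acts on the plant and the controller is exact. For that problem Gahinet and Apkarian [GA94] and Iwasaki and Skelton [IS94] characterized the achievable performance by linear matrix inequalities and a rank condition, which disappears when the order is unrestricted.

The assumption of an exact controller is not harmless. Keel and Bhattacharyya [KB97] exhibited optimal designs that are destabilized by very small changes in their own coefficients. Work on this fragility includes the use of stability radii to assess or select the realization of a given controller [FG94, CWL02], and designs based on the structured singular value [WLCC08]. We ask a different question, which the objective of [BLO05] suggests. *If the controller is designed with its own perturbation in mind, how much of the optimal margin must be given up, and how much harder does the design problem become?* We have not found an answer to either part in the literature.

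We interpolate between the two formulations by giving the controller states a weight $\kappa$. Throughout, the system is real and evolves in continuous time, the perturbation is a single complex block measured in the 2-norm, and the gain of the controller is unrestricted.

Section 2 characterizes the radii achievable at every weight and every order. We follow the elimination method of [GA94, IS94]. The additional step is to eliminate the realization of the controller, which matters as soon as $\kappa>0$. What remains of the controller is one bilinear form, whose rank is the order required and whose size measures the fragility.

In section 3 we deduce that the optimal radius falls by a factor of at most $1+\kappa$, for every plant and at every fixed order. Equivalently, any margin below the $H_\infty$ optimum can be divided between plant and controller in any proportion, without adding a state.

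Section 4 concerns complexity when the order is unrestricted. For $\kappa\le1$ the problem is a semidefinite program, while for every fixed $\kappa>1$ it is NP-hard. So the objective of [BLO05] lies on the boundary between the two cases. Hardness of static output feedback stabilization was proved with bounds on the gain in [BT97], and recently without them in [Löf26, ACNT26, BS26, Liu26]. Those results rest on a restriction of the order. In ours the order is free, the plant is stabilizable, and evaluating a given controller is an ordinary $H_\infty$-norm computation.

The examples in section 5 show that the factor $1+\kappa$ and the bound on the order are sharp. Section 6 contains some closing comments.

## 2. The weighted design problem.

Let $A\in\mathbf R^{N\times N}$, $B\in\mathbf R^{N\times m}$, and $C\in\mathbf R^{p\times N}$. We assume that the subspaces

$$\mathcal U=\ker C,\qquad \mathcal V=\ker B^T$$

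are nonzero, as they are when $m,p<N$. A matrix is *stable* if its eigenvalues have negative real parts, and $\|\cdot\|$ denotes the 2-norm. A *controller of order* $k\ge0$ is a real $(m+k)\times(p+k)$ matrix $X$. As in [BLO05], the closed-loop matrix is

$$M(X)=\hat A+\hat BX\hat C,\qquad \hat A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad \hat B=\begin{bmatrix}B&0\\0&I_k\end{bmatrix},\quad \hat C=\begin{bmatrix}C&0\\0&I_k\end{bmatrix}.$$

For $\kappa\ge0$, set $W=\operatorname{diag}(I_N,\sqrt\kappa\,I_k)$ and define

$$d_\kappa(M)=\inf\{\|\Delta\| : \Delta\text{ complex},\ M+W\Delta W\text{ not stable}\}.$$

Thus $d_1$ is the distance to instability, while $d_0$ allows perturbations of $A$ only. The optimal radii are

$$\rho_k(\kappa)=\sup_{X\text{ of order }k}d_\kappa(M(X)),\qquad \rho(\kappa)=\sup_k\rho_k(\kappa).$$

These suprema need not be attained.

Given symmetric $N\times N$ matrices $R,S$ and a level $\delta>0$, we use the following forms in $u\in\mathcal U$ and $v\in\mathcal V$.

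| Glossary of Notation | |
|---|---|
| $\varphi(u)$ | $-2\langle Ru,Au\rangle-\delta(\Vert u\Vert^2+\Vert Ru\Vert^2)$ |
| $\psi(v)$ | $-2\langle Sv,A^Tv\rangle-\delta(\Vert v\Vert^2+\Vert Sv\Vert^2)$ |
| $g(u,v)$ | $\langle Ru,Sv\rangle-\langle u,v\rangle$ |
| $\ell(u,v)$ | $-2\langle Ru,Au\rangle-2\langle Sv,A^Tv\rangle$ |
| $q(u,v)$ | $\Vert u\Vert^2+\Vert Ru\Vert^2+\Vert v\Vert^2+\Vert Sv\Vert^2$ |

Note that $\varphi+\psi=\ell-\delta q$, and that all five forms depend only on the restrictions of $R$ to $\mathcal U$ and of $S$ to $\mathcal V$.

We need two standard results. For stable $M$, the radius $d_\kappa(M)$ is the reciprocal of the $H_\infty$-norm of $W(sI-M)^{-1}W$ [HP86]. The strict bounded real lemma (see [GA94]) therefore reads as follows.

**LEMMA 2.1.** *For real $M$ and $\delta>0$, we have $d_\kappa(M)>\delta$ if and only if some real symmetric $P\succ0$ satisfies*

$$M^TP+PM+\delta(PW^2P+W^2)\prec0.\tag{1}$$

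**LEMMA 2.2** (projection lemma [GA94, IS94]). *Let $\Theta$ be symmetric. The inequality $\Theta+U^TXV+V^TX^TU\prec0$ has a solution $X$ if and only if $\Theta$ is negative definite on $\ker U$ and on $\ker V$.*

All of our results come from the next characterization.

**THEOREM 2.3.** *Let $k\ge0$, $\kappa\ge0$, and $\delta>0$. Then $\rho_k(\kappa)>\delta$ if and only if there are symmetric matrices $R$ and $S$ such that*

$$\begin{bmatrix}R&I\\I&S\end{bmatrix}\succeq0,\tag{2}$$

$$2\kappa\delta\,|g(u,v)|<\varphi(u)+\psi(v)\quad\text{for all nonzero }(u,v)\in\mathcal U\times\mathcal V,\tag{3}$$

*and the bilinear form $g$ on $\mathcal U\times\mathcal V$ has rank at most $k$.*

*Proof.* We begin with a computation used in both directions. Suppose that $P\succ0$, symmetric $R,S$, and linear maps $a:\mathcal U\to\mathbf R^k$ and $b:\mathcal V\to\mathbf R^k$ satisfy

$$P\begin{bmatrix}u\\0\end{bmatrix}=\begin{bmatrix}Ru\\au\end{bmatrix},\qquad P\begin{bmatrix}Sv\\bv\end{bmatrix}=\begin{bmatrix}v\\0\end{bmatrix}\qquad(u\in\mathcal U,\ v\in\mathcal V).\tag{4}$$

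The vectors $(u,0)$ make up $\ker\hat C$, and the vectors $(Sv,bv)$ make up $\ker\hat B^TP$. At these vectors the quadratic form of $\Theta=\hat A^TP+P\hat A+\delta(PW^2P+W^2)$ equals $\kappa\delta\|au\|^2-\varphi(u)$ and $\kappa\delta\|bv\|^2-\psi(v)$, respectively. By Lemma 2.2, inequality (1) holds with this $P$ and some $M=M(X)$ if and only if

$$\kappa\delta\|au\|^2<\varphi(u),\qquad \kappa\delta\|bv\|^2<\psi(v)\qquad\text{for nonzero }u\in\mathcal U,\ v\in\mathcal V.\tag{5}$$

Suppose that $\rho_k(\kappa)>\delta$, and take $X$ and $P$ satisfying (1). Let $R$ and $S$ be the leading $N\times N$ blocks of $P$ and $P^{-1}$. Then (2) holds, since its matrix is a principal submatrix of $\left[\begin{smallmatrix}P&I\\I&P^{-1}\end{smallmatrix}\right]\succeq0$. The lower left blocks of $P$ and $P^{-1}$ give maps $a,b$ satisfying (4), and hence (5). The symmetry of $P$ and (4) give $\langle u,v\rangle=\langle Ru,Sv\rangle+\langle au,bv\rangle$, that is,

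$$g(u,v)=-\langle au,bv\rangle.\tag{6}$$

Thus $g$ has rank at most $k$, and (3) follows from (5) and (6).

Conversely, let $R$ and $S$ satisfy the stated conditions. By (3), $\varphi$ and $\psi$ are positive definite. Take a singular value decomposition of $g$ with respect to these two inner products. In coordinates for which $\varphi(u)=\sum u_i^2$ and $\psi(v)=\sum v_i^2$, it reads

$$g(u,v)=\sum_{i=1}^r\sigma_iu_iv_i,\qquad r\le k,\quad \sigma_i>0,$$

and (3) gives $\kappa\delta\sigma_i<1$. Define $au=(\sqrt{\sigma_i}\,u_i)_{i\le r}$ and $bv=-(\sqrt{\sigma_i}\,v_i)_{i\le r}$, padded with zeros to length $k$. Then (5) and (6) hold. Moreover, $g(u,\cdot)=0$ implies $au=0$, and $g(\cdot,v)=0$ implies $bv=0$.

It remains to find $P\succ0$ satisfying (4). This equation says that $PY=Z$, where $Y$ and $Z$ are the linear maps on $\mathcal U\times\mathcal V$ given by

$$Y(u,v)=(u+Sv,\ bv),\qquad Z(u,v)=(Ru+v,\ au).$$

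By (6),

$$\langle Y(u,v),Z(u',v')\rangle=\langle Ru,u'\rangle+\langle u,v'\rangle+\langle u',v\rangle+\langle Sv,v'\rangle.$$

So $Y^TZ$ is symmetric and, by (2), positive semidefinite. If $(u,v)$ is in its kernel, then (2) forces $Ru+v=0$ and $u+Sv=0$. In that case

$$g(u,v')=-\langle v,Sv'\rangle+\langle Sv,v'\rangle=0,\qquad g(u',v)=-\langle Ru',u\rangle+\langle u',Ru\rangle=0$$

for all $u',v'$. Hence $au=bv=0$, and both $Y$ and $Z$ vanish at $(u,v)$. We may therefore restrict $Y$ and $Z$ to the orthogonal complement of the kernel, so that $Y^TZ\succ0$.

We now use a construction familiar from multiple secant updating [Sch83]. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}Y)^\perp$, and set

$$P=Z(Y^TZ)^{-1}Z^T+\Pi.$$

Then $PY=Z$ and $P\succeq0$. If $\langle Pz,z\rangle=0$, then $z=Y\xi$ with $Z^TY\xi=0$, so $z=0$. Thus $P\succ0$, and (5) and Lemma 2.1 yield $\rho_k(\kappa)>\delta$. □

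Replacing $v$ by $-v$ changes the sign of $g$ and leaves $\varphi$ and $\psi$ unchanged. Consequently, $|g|$ may be replaced by either $g$ or $-g$ in (3).

**COROLLARY 2.4.** *Let $\kappa\ge0$ and $k_*=N-\max\{\operatorname{rank}B,\operatorname{rank}C\}$.*

1. *The sequence $\rho_k(\kappa)$ is nondecreasing in $k$, and $\rho_k(\kappa)=\rho(\kappa)$ for all $k\ge k_*$.*

2. *For $\delta>0$, we have $\rho(\kappa)>\delta$ if and only if some symmetric $R,S$ satisfy* (3) *and*

$$\langle Ru,u\rangle+2\langle u,v\rangle+\langle Sv,v\rangle>0\quad\text{for all nonzero }(u,v)\in\mathcal U\times\mathcal V.\tag{7}$$

3. *Inequality* (3) *implies that $\delta<\|A\|$, $\|Ru\|\le2\|A\|\|u\|/\delta$, and $\|Sv\|\le2\|A\|\|v\|/\delta$ for $u\in\mathcal U$, $v\in\mathcal V$. In particular, $\rho(\kappa)\le\|A\|$.*

*Proof.* The rank of $g$ is at most $\min\{\dim\mathcal U,\dim\mathcal V\}=k_*$, which proves part 1.

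If (2) and (3) hold, adding a small positive multiple of $I$ to $R$ and $S$ preserves (3) and gives (7). If (3) and (7) hold, add to $R$ and $S$ large multiples of the orthogonal projectors onto $\mathcal U^\perp$ and $\mathcal V^\perp$. This does not change $Ru$ or $Sv$, and a Schur complement shows that it gives (2). This proves part 2.

Part 3 follows from $\varphi(u)>0$, which gives $\delta(\|u\|^2+\|Ru\|^2)<2\|A\|\|u\|\|Ru\|$, and from the corresponding inequality for $\psi$. □

For $\kappa=0$, reductions of the order of this kind are known from singular $H_\infty$ control [XGF96].

## 3. The cost of perturbing the controller.

No positive multiple of $d_0(M(X))$ bounds $d_1(M(X))$ from below for all controllers, even after a change of realization. For example, appending an uncoupled controller state with eigenvalue $-\epsilon$ leaves $d_0$ unchanged and makes $d_1\le\epsilon$ in every realization. The optimal values behave quite differently.

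**THEOREM 3.1** (loss of margin). *For every order $k\ge0$ and all $0\le\kappa\le\kappa'$,*

$$\frac{1+\kappa}{1+\kappa'}\,\rho_k(\kappa)\le\rho_k(\kappa')\le\rho_k(\kappa).$$

*In particular, $\frac12\rho_k(0)\le\rho_k(1)\le\rho_k(0)$. For each $k\ge1$ and each pair $\kappa\le\kappa'$, no larger constant on the left is valid for all plants.*

*Proof.* Neither (2) nor the rank of $g$ involves $\kappa$ or $\delta$, while (3) reads

$$\delta\,(q+2\kappa|g|)<\ell.$$

The upper bound is immediate. For the lower bound, observe that

$$2|g|\le2\|Ru\|\|Sv\|+2\|u\|\|v\|\le q.$$

Therefore

$$(1+\kappa')(q+2\kappa|g|)-(1+\kappa)(q+2\kappa'|g|)=(\kappa'-\kappa)(q-2|g|)\ge0.$$

So a pair $R,S$ that satisfies (3) at weight $\kappa$ and level $\delta$ also satisfies it at weight $\kappa'$ and level $\delta(1+\kappa)/(1+\kappa')$. Now apply Theorem 2.3. Sharpness is proved in Proposition 5.1. □

**COROLLARY 3.2.** *Let $\delta_1>0$ and $\delta_2\ge0$ satisfy $\delta_1+\delta_2<\rho_k(0)$, and let $\Lambda=\operatorname{diag}(\sqrt{\delta_1}\,I_N,\sqrt{\delta_2}\,I_k)$. Then there is a controller $X$ of order $k$ such that $M(X)+\Lambda\Delta\Lambda$ is stable for all complex $\Delta$ with $\|\Delta\|\le1$.*

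*Proof.* With $\kappa=\delta_2/\delta_1$, Theorem 3.1 gives $\rho_k(\kappa)\ge\rho_k(0)/(1+\kappa)>\delta_1$. □

This also bounds fragility with respect to the coefficients of the controller. Scale the inputs and outputs so that $\|B\|,\|C\|\le1$. Then $\|M(X+\Xi)-M(X)\|\le\|\Xi\|$. Hence, for every $0<\delta<\rho_k(0)/2$, some controller $X$ of order $k$ remains stabilizing under every change $\Xi$ with $\|\Xi\|\le\delta$.

*Remark.* The plant perturbation may also be weighted. Let $W_1$ and $W_2$ be real and nonsingular, and replace $W\Delta W$ by $\operatorname{diag}(W_1,\sqrt\kappa I)\,\Delta\,\operatorname{diag}(W_2,\sqrt\kappa I)$. The proof of Theorem 2.3 is unchanged, except that

$$q=\|W_2u\|^2+\|W_1^TRu\|^2+\|W_1^Tv\|^2+\|W_2Sv\|^2,$$

with the corresponding terms in $\varphi$ and $\psi$. If $\sigma$ is the least singular value of $W_2W_1$, then $|\langle x,y\rangle|\le\|W_1^Tx\|\|W_2y\|/\sigma$, so $2|g|\le q/\sigma$. The inequalities of Theorem 3.1 then hold with the factor $(\sigma+\kappa)/(\sigma+\kappa')$.

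## 4. Complexity analysis.

We now leave the order unrestricted. By Corollary 2.4, it is equivalent to prescribe any order $k\ge k_*$, such as the full order $N$.

### 4.1. Weights at most one.

Although $g$ is bilinear in $R$ and $S$, we have the identity

$$q-2\kappa g=\frac{1+\kappa}2\Big(\|u+v\|^2+\|Ru-Sv\|^2\Big)+\frac{1-\kappa}2\Big(\|u-v\|^2+\|Ru+Sv\|^2\Big).\tag{8}$$

For $\kappa\le1$ the right-hand side is a sum of squares of affine functions of $(R,S)$. Fix a basis of $\mathcal U\times\mathcal V$. In this basis, let $\mathcal L(R,S)$ be the matrix of the quadratic form $\ell$, and let $\mathcal E(R,S)$ be the matrix of the map

$$(u,v)\mapsto\left(\sqrt{\tfrac{1+\kappa}2}\,(u+v,\ Ru-Sv),\ \sqrt{\tfrac{1-\kappa}2}\,(u-v,\ Ru+Sv)\right).$$

Both matrices are affine in $(R,S)$.

**THEOREM 4.1.** *Let $0\le\kappa\le1$. Then $1/\rho(\kappa)$ is the infimum of $\tau$ over all $(R,S,\tau)$ satisfying* (7) *and*

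$$\begin{bmatrix}\mathcal L(R,S)&\mathcal E(R,S)^T\\ \mathcal E(R,S)&\tau I\end{bmatrix}\succ0,\tag{9}$$

*with the conventions $1/0=\inf\emptyset=\infty$. If $\kappa$, the plant, and $\epsilon\in(0,1]$ are rational, then $\rho(\kappa)$ can be computed to within $\epsilon$ in time polynomial in the length of the binary input.*

*Proof.* Inequality (3) is equivalent to $\delta(q-2\kappa g)<\ell$. By (8) and a Schur complement, this is (9) with $\tau=1/\delta$. Corollary 2.4 gives the first statement.

For the second, choose a rational $\mu\ge\max\{1,\|A\|\}$ of polynomial length. For rational $\delta\in[\epsilon,\mu]$, define

$$h(R,S)=\max\ \max\big\{\delta(q-2\kappa g)-\ell,\ -\langle Ru,u\rangle-2\langle u,v\rangle-\langle Sv,v\rangle\big\},$$

where the outer maximum is over unit vectors $(u,v)\in\mathcal U\times\mathcal V$. By (8), $h$ is convex. It is the larger of two maximum eigenvalues, so it can be evaluated to any prescribed accuracy in polynomial time. If $\rho(\kappa)\le\delta$, then $h\ge0$ everywhere.

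Suppose instead that $\rho(\kappa)>\delta+\epsilon$, and take $R,S$ satisfying (3) and (7) at level $\delta+\epsilon$. We may set the diagonal blocks of $R$ on $\mathcal U^\perp$ and of $S$ on $\mathcal V^\perp$ to zero. Corollary 2.4 then gives $\|R\|,\|S\|\le4\mu/\delta$. On unit vectors we have $\ell>(\delta+\epsilon)q\ge\delta+\epsilon$, and so

$$\delta(q-2\kappa g)-\ell<-\frac{\epsilon\,\ell}{\delta+\epsilon}<-\epsilon.$$

Now add $tI$ to $R$ and $S$, where $t=\epsilon/(13\mu)$. Since $\|(Ru,Sv)\|\le2\mu/\delta$, the term $\delta(q-2\kappa g)$ increases by at most $8\mu t+2\delta t^2\le10\mu t$, and $\ell$ changes by at most $2\mu t$. The second expression in $h$ becomes at most $-t$. Hence $h\le-t$ at a point whose entries are bounded by $4\mu/\epsilon+1$.

A convex function with such an evaluation procedure can be minimized over a box, to prescribed accuracy, in polynomial time [GLS88, section 4.3]. Using a slightly larger box and accuracy a small fraction of $t$, we can therefore assert correctly either that $\rho(\kappa)>\delta$ or that $\rho(\kappa)\le\delta+\epsilon$. Binary search over the multiples of $\epsilon$ in $[0,\mu]$ places $\rho(\kappa)$ in an interval of length $2\epsilon$. □

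### 4.2. Weights greater than one.

For $\kappa>1$ the second coefficient in (8) is negative. We show that the resulting difficulty belongs to the problem itself.

Our starting point is the following *balancing problem*. Given four-element subsets $T$ of $\{1,\dots,n\}$, decide whether there is a $\sigma\in\{\pm1\}^n$ with $\sum_{i\in T}\sigma_i=0$ for every given $T$. This problem is NP-complete. Indeed, one-in-three satisfiability without negations is NP-complete [Sch78], [GJ79, problem LO4], and it reduces to balancing when one new variable is added to all the clauses.

Given an instance, let $c_1,\dots,c_\nu\in\{0,1\}^{2n}$ be the following vectors, in this order:

- the coordinate vectors $e_1,\dots,e_{2n}$;
- the vectors $e_i+e_j$ with $i<j$ and $j\ne i+n$;
- the vectors $\sum_{i\in T}(e_i+e_{i+n})$, one for each given $T$.

**LEMMA 4.2.**

(i) *If the instance is solvable, there is a symmetric $\Sigma$ with $\Sigma^2=I$ and $\langle\Sigma c_j,c_j\rangle=0$ for all $j$.*

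(ii) *Let $\theta\le1/(100n)$. If a symmetric $\Sigma$ satisfies $\|\Sigma^2-I\|\le\theta$ and $|\langle\Sigma c_j,c_j\rangle|\le\theta$ for all $j$, then the instance is solvable.*

*Proof.* For (i), take $\Sigma_{i,i+n}=\Sigma_{i+n,i}=\sigma_i$ and all other entries zero.

For (ii), the first two groups of vectors show that every entry of $\Sigma$, other than the entries $s_i=\Sigma_{i,i+n}=\Sigma_{i+n,i}$, has modulus at most $2\theta$. The $i$th diagonal entry of $\Sigma^2$ then gives $|s_i^2-1|\le\theta+8n\theta^2\le2\theta$. So $\sigma_i=\operatorname{sign}s_i$ satisfies $|s_i-\sigma_i|\le2\theta$. For the vector $c$ associated with $T$, the number $\langle\Sigma c,c\rangle$ is $2\sum_{i\in T}s_i$ plus 56 of the small entries. Hence

$$2\Big|\sum_{i\in T}\sigma_i\Big|\le\theta+112\theta+16\theta<2,$$

and the integer $\sum_{i\in T}\sigma_i$ is zero. □

**THEOREM 4.3** (hardness above one). *Fix $\kappa>1$. From an instance of the balancing problem one can construct, in polynomial time, a rational plant with $C=B^T$ and a rational $\epsilon>0$ such that*

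$$\rho(\kappa)>1+\epsilon\ \text{ if the instance is solvable},\qquad \rho(\kappa)\le1\ \text{ otherwise}.$$

*All numerators and denominators in the construction are bounded by a polynomial in $N$. Thus, unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\rho(\kappa)$ to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

*Proof.* *The plant.* Define

$$H=[\,c_1\ \ 0\ \ c_2\ \ 0\ \cdots\ c_\nu\ \ 0\,]\in\mathbf R^{2n\times2\nu},\qquad L=\|H\|_F^2.$$

Then $L$ is an integer with $n\le\nu\le L\le8\nu$. Let $\chi$ be a large integer, depending only on $\kappa$, to be fixed at the end of the proof. Set

$$\eta=\frac1{\chi L^5},\qquad \epsilon=\frac\eta{6L},\qquad \omega=\frac{\lceil31\kappa\rceil L^2}{\eta}.$$

With $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, let

$$K=\omega\operatorname{diag}(\Omega,2\Omega,\dots,\nu\Omega),\qquad D=\tfrac14H^TH-(1+\eta)I,$$

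and take

$$A=\begin{bmatrix}K+D&H^T\\H&0\end{bmatrix},\qquad B=C^T=\begin{bmatrix}0\\I_{2n}\end{bmatrix}.$$

Here $N=2\nu+2n$, so the data have the stated size. Note that $\|D\|\le3L$.

We identify $\mathcal U=\mathcal V$ with $\mathbf R^{2\nu}$ and write $Ru=(R_0u,R_1u)$ and $Sv=(S_0v,S_1v)$. The blocks $R_0,S_0$ are symmetric, and $R_1,S_1$ are arbitrary. The matrices of $\varphi$, $\psi$, and $g$ are

$$\begin{aligned}
\Phi&=KR_0-R_0K-DR_0-R_0D-H^TR_1-R_1^TH-\delta(I+R_0^2+R_1^TR_1),\\
\Psi&=S_0K-KS_0-DS_0-S_0D-H^TS_1-S_1^TH-\delta(I+S_0^2+S_1^TS_1),\\
G&=R_0S_0-I+R_1^TS_1.
\end{aligned}$$

By Corollary 2.4, $\rho(\kappa)>\delta$ if and only if these blocks can be chosen so that

$$\begin{bmatrix}\Phi&\kappa\delta G\\\kappa\delta G^T&\Psi\end{bmatrix}\succ0,\qquad\begin{bmatrix}R_0&I\\I&S_0\end{bmatrix}\succ0.\tag{10}$$

*A solution gives $\rho(\kappa)>1+\epsilon$.* Let $\Sigma$ be as in Lemma 4.2(i). The $2\times2$ diagonal blocks of $H^T\Sigma H$ vanish. For $i\ne j$, the map $Y\mapsto i\Omega Y-jY\Omega$ on $2\times2$ matrices does not decrease the Frobenius norm, by the triangle inequality, and so it is invertible. Hence there is a unique $Z$ with zero diagonal blocks such that

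$$KZ-ZK=-\tfrac12H^T\Sigma H.$$

Since $Z^T$ has the same properties, $Z$ is symmetric. Also $\|Z\|\le\|Z\|_F\le t/2$, where $t=L/\omega$. Put $E=Z+tI$, so that $E\succ0$ and $\|E\|\le2t\le1$, and choose

$$R_0=S_0=I+E,\qquad R_1=-\tfrac12(I+\Sigma)H,\qquad S_1=-\tfrac12(I-\Sigma)H.$$

The second inequality in (10) holds because $E\succ0$. Since $\Sigma^2=I$, we have $R_1^TS_1=0$, and so $\|G\|=\|2E+E^2\|\le6t$. Furthermore,

$$-H^TR_1-R_1^TH-R_1^TR_1=\tfrac12H^TH+\tfrac12H^T\Sigma H,$$

and the same identity holds for $S_1$ with $-\Sigma$ in place of $\Sigma$. The commutators cancel the terms involving $\Sigma$. At level $\delta=1$ this leaves

$$\Phi=\Psi=2\eta I-DE-ED-2E-E^2\succeq(2\eta-18Lt)I.$$

Raising $\delta$ to $1+\epsilon$ lowers $\Phi$ and $\Psi$ by at most $\epsilon(5+L)I\preceq\eta I$. At that level,

$$\Phi,\Psi\succeq(\eta-18Lt)I,\qquad\kappa\delta\|G\|\le12\kappa t.$$

The choice of $\omega$ gives $30\kappa Lt<\eta$, so the first inequality in (10) holds as well.

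*If $\rho(\kappa)>1$, there is a solution.* Suppose that (10) holds with $\delta=1$. Now put

$$E=R_0+S_0-2I,\qquad s=\operatorname{tr}\Phi+\operatorname{tr}\Psi.$$

The second inequality in (10) gives $E\succ0$. The commutators have zero trace, and completing squares yields

$$s-2\operatorname{tr}G=8\eta\nu-\|R_1+S_1+H\|_F^2-\operatorname{tr}E^2-2\operatorname{tr}\big((D+2I)E\big).$$

Let $\|G\|_*$ be the sum of the singular values of $G$. Summing (3) over the pairs of singular vectors of $G$ gives $2\kappa\|G\|_*\le s$. In particular $2\operatorname{tr}G\le s/\kappa$. Since $D+2I\succeq\frac12I$, we obtain

$$\Big(1-\frac1\kappa\Big)s+\|R_1+S_1+H\|_F^2+\operatorname{tr}E\le8\eta\nu.\tag{11}$$

Define $\zeta>0$ by

$$\zeta^2=\frac{8\eta\nu\kappa}{\kappa-1}\le\frac{8\kappa}{(\kappa-1)\chi L^4},\tag{12}$$

and take $\chi$ large enough that $\zeta\le1$. Then $\eta\le\zeta$, and (11) gives

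$$s\le\zeta^2,\qquad\|G\|\le\zeta^2,\qquad\|E\|\le\zeta^2,\qquad\|R_1+S_1+H\|\le\zeta.$$

In the rest of the proof, $O(\cdot)$ denotes a bound in norm with an absolute constant.

From $R_0\succ S_0^{-1}$ we get $E\succeq S_0^{-1}(S_0-I)^2$. Also $\|S_0\|\le\|E+2I\|\le3$. Hence $S_0=I+O(\zeta)$, and likewise $R_0=I+O(\zeta)$. The formula for $G$ now gives $R_1^TS_1=O(\zeta)$. Consider the identity

$$H^TS_1+S_1^TS_1=(R_1+S_1+H)^TS_1-R_1^TS_1.$$

It shows first that $\|S_1\|^2\le(\sqrt L+1)\|S_1\|+O(1)$, so that $S_1=O(\sqrt L)$. It then gives

$$H^TS_1=-S_1^TS_1+O(\sqrt L\,\zeta).\tag{13}$$

Let $J$ be the matrix that selects the columns $c_1,\dots,c_{2n}$ of $H$, so that $HJ=I$ and $\|J\|=1$. Define the symmetric matrix $\Pi=(S_1J)^T(S_1J)$. Multiplying (13) by $J^T$ and $J$ gives $S_1J=-\Pi+O(\sqrt L\,\zeta)$. Thus $\Pi=O(\sqrt L)$, and substitution in the definition of $\Pi$ gives

$$\Pi^2=\Pi+O(L\zeta).\tag{14}$$

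Equation (13) also shows that $H^TS_1=S_1^TH+O(\sqrt L\,\zeta)$. Multiplying on the left by $J^T$, we find

$$S_1=(S_1J)^TH+O(\sqrt L\,\zeta)=-\Pi H+O(L\zeta).\tag{15}$$

Let $\operatorname{tr}_j$ denote the trace of the $j$th $2\times2$ diagonal block. Because $K$ is block diagonal, $\operatorname{tr}_j(S_0K-KS_0)=0$. Moreover,

$$-DS_0-S_0D-I-S_0^2=-\tfrac12H^TH+O(L\zeta),$$

and, by the transpose of (13),

$$-H^TS_1-S_1^TH-S_1^TS_1=-H^TS_1+O(\sqrt L\,\zeta).$$

Using (15) and $\|c_j\|^2\le8$, we conclude that

$$\operatorname{tr}_j\Psi=\langle\Pi c_j,c_j\rangle-\tfrac12\|c_j\|^2+O(L\zeta).$$

But $0<\operatorname{tr}_j\Psi\le s\le\zeta^2$. Together with (14), this shows that $\Sigma=2\Pi-I$ satisfies

$$\Sigma^2-I=O(L\zeta),\qquad\langle\Sigma c_j,c_j\rangle=O(L\zeta)\quad(j=1,\dots,\nu).$$

By (12), we can fix $\chi$, depending only on $\kappa$, so that these errors are at most $1/(100L)\le1/(100n)$. Lemma 4.2(ii) now provides a solution. □

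*Remark.* The construction shows what changes at $\kappa=1$. Take $R_0=S_0=I$ and $R_1=S_1=-H/2$, which corresponds to $\Sigma=0$. At $\delta=1$ we get $G=\frac14H^TH$ and $\Phi=\Psi=2\eta I+G$. After a small increase of $R_0$ and $S_0$, condition (10) holds for $\kappa=1$. Thus every plant in the reduction has $\rho(1)>1$, and in particular is stabilizable, whether or not the instance is solvable. A larger weight forces $\Sigma$ to be nearly an involution.

Although $\rho(\kappa)$ is hard to compute accurately for $\kappa>1$, Theorem 3.1 gives an estimate within a constant factor.

**COROLLARY 4.4.** *For $\kappa>1$, the semidefinite program of Theorem* 4.1 *at weight one determines $\rho(\kappa)$ to within a factor of $(1+\kappa)/2$:*

$$\frac2{1+\kappa}\,\rho(1)\le\rho(\kappa)\le\rho(1).$$

Our analysis leaves the following questions open.

1. Theorem 4.3 has only an inverse polynomial gap. Is it NP-hard to improve the factor $(1+\kappa)/2$ in Corollary 4.4?
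2. Nearly optimal controllers may have large gain. What replaces Theorem 3.1 when $\|X\|$ is bounded?
3. Is there a universal loss factor, at each fixed order, when the perturbations are real?

## 5. Examples.

### 5.1. A plant with two states.

For $\beta\ge0$, let

$$A=\begin{bmatrix}\beta&1\\1&0\end{bmatrix},\qquad B=C^T=\begin{bmatrix}0\\1\end{bmatrix}.$$

**PROPOSITION 5.1.** *For this plant, every $k\ge1$, and every $\kappa\ge0$,*

$$\rho_k(\kappa)=\frac12\left(\sqrt{\beta^2+\frac2{1+\kappa}}-\beta\right).$$

*Consequently $\rho_k(\kappa')/\rho_k(\kappa)\to(1+\kappa)/(1+\kappa')$ as $\beta\to\infty$.*

*Proof.* Here $k_*=1$, and $\mathcal U=\mathcal V$ is spanned by $e_1$. Write $Re_1=(r,-t)$ and $Se_1=(s,-t')$. Condition (7) says that $r,s>0$ and $rs>1$. Evaluating the forms at $e_1$ gives

$$\varphi=2t-\delta t^2-h(r),\qquad\psi=2t'-\delta t'^2-h(s),\qquad g=rs-1+tt',$$

where $h(r)=2\beta r+\delta(1+r^2)$. Condition (3) says that $\varphi,\psi>0$ and $\varphi\psi>(\kappa\delta g)^2$.

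Put $\lambda=1/(2\beta+2\delta)$, so that $h(r)\ge r/\lambda$. If the conditions hold, then $t,t'>0$ and $g>tt'$. Maximizing over $1/t$ gives

$$0<\frac\varphi{t^2}\le\frac1{h(r)}-\delta\le\frac\lambda r-\delta,$$

and similarly for $\psi$. Therefore

$$\kappa^2\delta^2<\Big(\frac\lambda r-\delta\Big)\Big(\frac\lambda s-\delta\Big)\le\Big(\frac\lambda{\sqrt{rs}}-\delta\Big)^2.$$

Since $\delta<\lambda/\sqrt{rs}<\lambda$, it follows that $\lambda>(1+\kappa)\delta$.

Conversely, suppose that $\lambda>(1+\kappa)\delta$. The choice $r=s=1$, $t=t'=1/\lambda$ gives $\varphi=\psi=t^2(\lambda-\delta)$ and $g=t^2$, so (3) holds. A small increase of $r$ and $s$ gives (7) as well.

Thus $\rho_k(\kappa)>\delta$ if and only if $2(1+\kappa)\delta(\beta+\delta)<1$. This proves the formula, from which $2\beta\rho_k(\kappa)\to1/(1+\kappa)$ as $\beta\to\infty$. □

### 5.2. A chain of integrators.

Let $A$ be the nilpotent Jordan block of size $N\ge2$, with $B=e_N$ and $C=e_1^T$. Then $k_*=N-1$. A controller of order $k$ gives a closed-loop characteristic polynomial $z^Nf_1(z)-f_2(z)$, where $f_1$ is monic of degree $k$ and $\deg f_2\le k$. If $k<N-1$, the coefficient of $z^{N-1}$ is zero, so the closed loop is not stable and $\rho_k(\kappa)=0$. The plant is controllable and observable, so $\rho(\kappa)>0$. Hence the order $k_*$ in Corollary 2.4 cannot be lowered in general.

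### 5.3. The Boeing 767 model.

The model in [BLO05] has $N=55$ and $m=p=2$. The radii reported there for $k=0,1,2$ are $7.91\times10^{-5}$, $9.98\times10^{-5}$, and $1.02\times10^{-4}$, and they are lower bounds for $\rho_k(1)$. At each of these orders, Theorem 3.1 shows that treating the controller as exact could at most double the global optimum.

Provided that $B$ or $C$ has rank two, the sequence $\rho_k(1)$ is constant from $k=53$ onward. Its final value is given by Theorem 4.1, with two symmetric $55\times55$ matrices and one scalar as unknowns. We have not solved this program numerically.

## 6. Concluding remarks.

A controller that is optimal against perturbations of the plant can be arbitrarily fragile. For the complex stability radius with unrestricted gain, we have shown that a redesign of the same order withstands perturbations of the whole closed loop at a cost of at most a factor of two, and that two is the right constant. When the order is free, equal weighting of plant and controller is also the last point at which the design problem is tractable, unless $\mathrm P=\mathrm{NP}$.

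These results do not make low-order design easy. The rank condition in Theorem 2.3 is nonconvex, and deciding whether $\rho_0(\kappa)>0$ is the NP-hard static output feedback problem. Local methods such as gradient sampling remain natural there. The program in Theorem 4.1 complements their local optimality certificates with an upper bound that holds for every controller of every order and is exact from order $k_*$ onward.
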